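# Safe Covariance-Aware Sequential Aggregation for Multi-Source Estimation without Separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of a Gaussian mean in $\mathbb R^p$ from a target sample and $m-1$ source samples of unknown relevance. Jing et al. (2026) showed that sequential shrinkage asymptotically attains the risk of the precision-weighted oracle. Their theorem requires bounded $m$, comparable and well-conditioned covariances, and a gap between near and far sources. We remove all three conditions. For arbitrary means and known covariances, one tuning-free estimator has risk at most that of any unbiased pool $J$ of data sets, with leading constant one, plus an absolute multiple of $h_J\log(em/|J|)$. Here $h_J$ is the largest eigenvalue of a harmonic mean of covariance matrices. Biased pools are covered by an explicit extra term. For every $p\ge3$, a modification also strictly dominates the target-only estimator at all parameter values. Lower bounds show that the factor $h_J$ is needed throughout its range.

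## 1 Introduction

A small study can often be supplemented by data from related studies. If the analyst knew which sources share the target mean, the natural estimator would pool them with inverse-covariance weights. Such matrix weights matter when different sources are precise in different directions. The question is how much is lost when the right sources are unknown.

Jing et al. (2026) address this question by shrinking toward one source at a time. In their main theorem, $m=O(1)$, $p\to\infty$, and all eigenvalues of the covariances of the sample means are of order $1/n$. Every source mean must lie at distance $\ll\sqrt{p/n}$ or $\gg\sqrt{p/n}$ from the target mean. Under these and some growth conditions, their estimator has the oracle risk up to $o(p/n)$.

This leaves three issues. First, the separation condition excludes sources whose bias is comparable to the noise. In that range their estimator can be worse than the target mean alone by a factor of order $m$ (Proposition 1). Second, bounded $m$ allows only a bounded gain from transfer. Third, the covariance condition excludes sources that are informative in only some directions.

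### 1.1 Main Contributions

Our main result, Theorem 1, is a finite-sample oracle inequality with no condition on the means, the covariances, $m$ or $p$. The oracle variance appears with constant exactly one, and the remainder is dimension-free. Under the covariance condition of Jing et al., the remainder for an unbiased pool of size $k$ is $O\{\log(em/k)/n\}$. Oracle efficiency therefore holds without separation whenever $k\log(em/k)=o(p)$.

Theorem 2 adds an exact guarantee against negative transfer. For every $p\ge3$, one estimator strictly dominates the target-only estimator and satisfies the same inequality with a slightly larger logarithm.

Theorem 3 shows that the risk bound is minimax optimal up to an absolute constant over a range of designs. In units of the target variance, the price of adaptation grows from $\log(em/k)$ for equal covariances to $k\log(em/k)$ for complementary ones.

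### 1.2 Related Work

**Transfer learning.** Blanchard et al. (2024) combine sample means with scalar weights. In the isotropic case their excess risk is of order $\sqrt p/n$ up to logarithms, which is negligible for pools of size $k\ll\sqrt p$. Chakraborty and Maity (2026) study adaptation up to constant factors. For equal sample sizes they show that it is possible when $m=O(\sqrt p)$ and impossible when $m\gg p$. Both papers allow non-Gaussian data and unknown covariances. Neither competes with matrix-weighted pools.

**Aggregation.** The closest general result is Theorem 5.1 of Bellec (2018) on affine estimators. For Euclidean loss and target covariance $\sigma^2I_p$, it can be applied conditionally on the sources. It gives leading constant one, also on the squared bias, and a remainder of order $\sigma^2k\log(em/k)$. For unbiased pools our remainder is never of larger order, and it is smaller by a factor $k$ when the covariances are comparable.

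**Online learning.** Our construction borrows several known devices:

- specialist experts (Freund et al., 1997);
- time-averaged weights (Catoni, 2004; Juditsky et al., 2008);
- expert-dependent scales (Bubeck et al., 2017);
- a heavy prior weight on a baseline (Even-Dar et al., 2008);
- the variance penalty of $Q$-aggregation (Dai et al., 2012);
- the splitting of a Gaussian observation by auxiliary noise (see Leiner et al., 2025).

The main new steps are a score that validates matrix-weighted pools on their own members, and an argument that removes the cost of splitting.

**Shrinkage and data integration.** Green and Strawderman (1991) shrink toward one possibly biased estimator, and Wang and Lin (2026) toward a pooled source. George (1986) and Bhagwat et al. (2026) construct minimax rules with several shrinkage targets. We use a small correction of this kind to pay for the risk of aggregation.

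Section 2 sets up the problem. Section 3 gives the estimator and the oracle inequality, Section 4 the dominance result, and Section 5 the lower bounds. Section 6 concludes. All proofs are in the supplementary materials.

## 2 Pooled Estimators and the Limits of Sequential Shrinkage

We observe independent sample means $X_j\sim\mathcal N(\theta_j,C_j)$ in $\mathbb R^p$ for $j\in[m]=\{1,\dots,m\}$, where $m\ge2$. The matrices $C_j=\Sigma_j/n_j$ are known and positive definite. The target is $\theta_1$, and $\Delta_j=\theta_j-\theta_1$. Write $\langle x,y\rangle_A=x^\top Ay$ and $\|x\|_A^2=x^\top Ax$, and let $\|A\|_2$ be the spectral norm. For a given $Q\succ0$, the risk is $\mathcal R(\widehat\theta)=\mathbb E\|\widehat\theta-\theta_1\|_Q^2$.

A *pool* is a set $J\subseteq[m]$ with $1\in J$. Its covariance, estimator, variance and bias are
$$V_J=\Big(\sum_{j\in J}C_j^{-1}\Big)^{-1},\qquad \bar\theta_J=V_J\sum_{j\in J}C_j^{-1}X_j,\qquad R_J=\operatorname{Tr}(QV_J),\qquad b_J=\mathbb E\bar\theta_J-\theta_1 .$$
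We call $J$ *unbiased* if $\Delta_j=0$ for all $j\in J$. In that case $R_J$ is the oracle risk of Jing et al.

The following example shows that their algorithm cannot simply be analyzed without separation.

**Proposition 1.** *Fix $m\ge15$ and let $Q=C_1=\dots=C_m=I_p$. Let $\theta_1=0$ and $\theta_2=\dots=\theta_m=\mu$ with $\|\mu\|^2=mp$. The sequential estimator of Jing et al. (2026, Algorithm 1) satisfies*
$$\liminf_{p\to\infty}\ \mathcal R(\widehat\theta_{\rm seq})/\mathcal R(X_1)\ge m/4 .$$

Each update in this example is small, but the biases of the updates accumulate.

To state our bounds, let $K_j=(C_1+C_j)^{-1}$ and $K_J=\sum_{j\in J}K_j$, and define
$$\tau_J=\|Q^{1/2}K_J^{-1}Q^{1/2}\|_2,\qquad h_J=|J|\,\tau_J,\qquad B_J=2\|b_J\|_Q^2+4\tau_J\sum_{j\in J}\|\Delta_j\|_{K_j}^2 .$$
Thus $h_J$ is the largest eigenvalue, in the geometry of $Q$, of the harmonic mean of the matrices $C_1+C_j$, $j\in J$. The term $B_J$ vanishes for unbiased pools. Let $\sigma^2=\|Q^{1/2}C_1Q^{1/2}\|_2$. Since $(2C_1)^{-1}\preceq K_J\preceq|J|C_1^{-1}$,
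$$\sigma^2\le h_J\le2|J|\sigma^2. \tag{1}$$

In the constructions we take $Q=I_p$. For general $Q$, apply them to $Q^{1/2}X_j$ and multiply the output by $Q^{-1/2}$. This changes none of $R_J$, $h_J$, $B_J$ and $\sigma^2$.

## 3 Sequential Aggregation for Multiple Data Sets

The estimator is a convex combination of the $\bar\theta_J$. Its weights are learned while the data are revealed gradually. Draw independent standard Brownian bridges $Z_j^\circ$ in $\mathbb R^p$ and put
$$Y_j(t)=tX_j+C_j^{1/2}Z_j^\circ(t),\qquad f_J(t)=\frac1tV_J\sum_{j\in J}C_j^{-1}Y_j(t),\qquad 0<t\le1 .$$
Then $dY_j=\theta_j\,dt+C_j^{1/2}dZ_j$ for independent standard Brownian motions $Z_j$, and $f_J(1)=\bar\theta_J$.

Set $\epsilon=10^{-5}$ and $t_0=1-\epsilon$. Let $\delta\in(0,1]$ be a function of $Y(t_0)$ with $\mathbb E\log(1/\delta)<\infty$. In this section $\delta=1$ suffices. Put $\ell_{\{1\}}=\lambda_{\{1\}}=0$ and $\pi_{\{1\}}=1$, and for the other pools put
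$$\ell_J=|J|\log\frac{em}{|J|},\qquad \pi_J=\delta e^{-\ell_J},\qquad \lambda_J=2\tau_J\ell_J+20\sigma^2\log\frac1\delta .$$

**Weights.** For a nonnegative vector $w$ indexed by pools, let $q_j=\sum_{J\ni j}w_J$ and
$$\Psi(w)=\sum_Jw_J\Big(\log\frac{w_J}{\pi_J}-1\Big)+\sum_{j=2}^mq_j\Big(\log\frac{mq_j}{\delta}-1\Big).$$
Given scores $S=(S_J)$, let $w$ maximize $\langle w,S\rangle-\Psi(w)$. Define
$$\alpha_J=\frac{w_J/\tau_J}{\sum_Iw_I/\tau_I},\qquad f=\sum_J\alpha_Jf_J,\qquad z_J=\frac{K_J^{-1}(f_J-f)}{2\tau_J},\qquad v_j=\frac1{q_j}\sum_{J\ni j}w_Jz_J\ \ (j\ge2), \tag{2}$$
and $v_1=0$. Here $z_J$ is the correction to the current aggregate $f$ proposed by $J$, and $v_j$ is the average proposal of the pools containing source $j$.

**Scores.** Let $N_{IJ}=\operatorname{Tr}\operatorname{Cov}(\bar\theta_I-\bar\theta_J)$, which is known. Define the antisymmetric array
$$\varphi_{IJ}=\lambda_I-\lambda_J+\tfrac14\|f_I-f\|^2-\tfrac14\|f_J-f\|^2+\tfrac1{40}\operatorname{sgn}(\tau_J-\tau_I)N_{IJ}.$$
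The scores evolve by
$$\begin{aligned}dS_J={}&\frac12\sum_{j\in J}\Big\{\big\langle z_J-v_j,\;dY_j-(f+v_j)\,dt\big\rangle_{K_j}+\big\langle v_j,\;dY_1-f\,dt\big\rangle_{K_j}\\&\qquad\quad-\tfrac14\big(\|z_J-v_j\|_{K_j}^2+\|v_j\|_{K_j}^2\big)dt\Big\}+\frac1{8\tau_J}\sum_I\alpha_I\varphi_{IJ}\,dt .\end{aligned} \tag{3}$$

The target alone is too noisy to compare all pools. The members of a pool give more accurate validation, but a biased pool would then confirm itself. Equation (3) therefore splits each proposal in two. Source $j$ compares the pools that contain it with one another, and the target checks only the $m-1$ averages $v_j$. The two entropies in $\Psi$ pay for these two kinds of comparison. The array $\varphi$ allows the learned weights to be applied to the full data.

> **Algorithm 1 (Sequential aggregation).**
> 1. Generate $Y$ and set $S(t_0)=0$.
> 2. Solve (2)–(3) on $[t_0,1]$ and put $\widetilde\theta_t=\sum_J\alpha_J(t)\bar\theta_J$.
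> 3. With $\Lambda=\log(1/t_0)$, return
> $$\widehat\theta_\delta=\mathbb E\Big[\frac1\Lambda\int_{t_0}^1\widetilde\theta_t\,\frac{dt}t\ \Big|\ X_1,\dots,X_m\Big].$$

The last expectation is over the bridges, so the output is a nonrandomized statistic. Write $\widehat\theta_{\rm agg}$ for the output when $\delta=1$, and let $c_0=4\cdot10^6$.

**Theorem 1.** *For all $p\ge1$, $m\ge2$, positive definite $Q,C_1,\dots,C_m$, and means $\theta_1,\dots,\theta_m$,*
$$\mathcal R(\widehat\theta_{\rm agg})\le\min_J\Big\{R_J+B_J+c_0\,h_J\log\frac{em}{|J|}\Big\}. \tag{4}$$

The three terms are the oracle variance, the effect of bias within the pool, and the price of not knowing the pool. Sources outside $J$ enter only through their number. Their means and covariances are unrestricted.

**Corollary 1.** *Suppose that the eigenvalues of $Q$ and of $nC_j$, $j\in J$, lie in $[1/L,L]$. Let $k=|J|$ and $\bar\Delta_J^2=k^{-1}\sum_{j\in J}\|\Delta_j\|^2$. For a constant $c_L$ depending only on $L$,*
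$$\mathcal R(\widehat\theta_{\rm agg})\le R_J+c_L\Big\{\frac{\log(em/k)}n+\bar\Delta_J^2\Big\}. \tag{5}$$
*In particular, for fixed $L$, $\mathcal R(\widehat\theta_{\rm agg})\le(1+o(1))R_J$ if $k\log(em/k)=o(p)$ and $\bar\Delta_J^2=o\{p/(nk)\}$.*

**Remark 1.** In the setting of Jing et al., let $J$ consist of the target and the homogeneous sources. Then (5) gives their risk guarantee $R_J+o(p/n)$ with no assumption on the other sources. If the homogeneous sources share the target mean exactly, the remainder is $O(1/n)$.

Under their pooled-discrepancy condition, they show that single-step shrinkage exceeds $R_J$ by order $p/n$. Our estimator therefore also improves strictly on single-step shrinkage there. Their statement about the order of updates is specific to their algorithm and has no counterpart here.

## 4 Extension to Safe Transfer

Theorem 1 still permits a small loss relative to $X_1$. We remove it by making $\delta$ small and adding a James–Stein correction whose gain exceeds the remaining loss.

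Let $T=\operatorname{Tr}C_1$ and $T_j=\operatorname{Tr}(C_1+C_j)$. If $T\ge3\sigma^2$, define $\widehat\theta_{\rm safe}=\widehat\theta_\delta+g$, where
$$\delta=\frac1{400c_0(m-1)}\sum_{j=2}^m\frac{T}{T_j+\|Y_j(t_0)-Y_1(t_0)\|^2/t_0^2},\qquad g=\frac{\sigma^2}{9(m-1)}\sum_{j=2}^m\frac{X_j-X_1}{T_j+\|X_j-X_1\|^2}.$$
If $T<3\sigma^2$, the whole target risk is below the remainder in (4). We then use a rule of the form in Berger (1976),
$$\widehat\theta_{\rm safe}=X_1-(p-2)\,C_1^{-1}X_1/\|C_1^{-1}X_1\|^2 .$$
For $J\ne\{1\}$, let
$$\kappa_J=\frac1{|J|-1}\sum_{j\in J\setminus\{1\}}\frac{\mathbb E\|X_j-X_1\|_Q^2}{\operatorname{Tr}(QC_1)}\ \ge1 .$$

**Theorem 2.** *Let $p\ge3$. For all $m\ge2$, all positive definite $Q,C_1,\dots,C_m$, and all means, the following statements hold.*

1. *$\mathcal R(\widehat\theta_{\rm safe})<\mathcal R(X_1)$.*
2. *For an absolute constant $c$ and every pool $J\ne\{1\}$,*
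$$\mathcal R(\widehat\theta_{\rm safe})\le R_J+B_J+c\,h_J\log\frac{em\kappa_J}{|J|}.$$
3. *Corollary 1 also holds for $\widehat\theta_{\rm safe}$.*

The condition $p\ge3$ is necessary for part 1. With the source means held fixed, the sources are independent randomization, and $X_1$ is admissible for $p\le2$ (Stein, 1956).

## 5 Lower Bounds under Covariance Heterogeneity

By (1), $h_J/\sigma^2$ lies between $1$ and $2|J|$. Every order in this range occurs as a true price of adaptation. In the designs below, each source is precise on one of $r$ blocks of coordinates.

**Theorem 3.** *Let $r,s,d,p$ be positive integers such that $r$ divides $p$ and $rd\le p$. Put $m=1+rs2^d$, $k=1+rs$ and $Q=C_1=I_p$. There are source covariances and a family $\mathcal J_0$ of pools of size $k$, with common values $R_J=R\le p/(1+s)$ and $h_J=h\in[2r/3,2r]$, such that every estimator satisfies*
$$\max_{J\in\mathcal J_0}\ \sup_{\theta_1,\dots,\theta_m:\ J\text{ unbiased}}\mathcal R(\widehat\theta)\ \ge\ \max\Big\{R,\frac{rd}{13}\Big\}\ \ge\ \max\Big\{R,\frac h{52}\log\frac{em}k\Big\}.$$
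*If $r=1$, all covariances equal $I_p$.*

Together with Theorem 1, this identifies the minimax risk on these designs as $R+h\log(em/k)$, up to absolute constants.

**Remark 2.** Take $r=d=1$ and $k=26p$. Every estimator then has worst-case risk at least $2R$, although $k\log(em/k)\le45p$. So $o(p)$ cannot be replaced by $O(p)$ in Corollary 1.

Next take $r=s=p$ and $d=1$. The worst-case risk is at least $p/13$, while $R\le1$, $\sigma^2=1$ and $m=1+2p^2$. So for general covariances no estimator achieves a constant multiple of $R_J+\sigma^2\operatorname{polylog}(m)$.

## 6 Conclusion

The precision-weighted oracle can be matched in finite samples, for arbitrary covariances and without separation, at an additive price governed by a harmonic mean of covariances. For $p\ge3$, this is compatible with strict dominance over the target-only estimator.

The results concern Gaussian means with known covariances. Algorithm 1 maintains $2^{m-1}$ scores and its constants are large, so we make no claim about practical efficiency. Theorem 3 establishes optimality of the total risk bound, but not of the remainder when the remainder is much smaller than $R_J$. Estimated covariances and general $M$-estimation are left for future work.

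## References

- Bellec, P. C. (2018). Optimal bounds for aggregation of affine estimators. *Ann. Statist.* 46, 30–59.
- Berger, J. O. (1976). Admissible minimax estimation of a multivariate normal mean with arbitrary quadratic loss. *Ann. Statist.* 4, 223–226.
- Bhagwat, P., Strawderman, W. E. and George, E. I. (2026). Proper Bayes minimax multiple shrinkage estimation. arXiv:2607.23717.
- Blanchard, G., Fermanian, J.-B. and Marienwald, H. (2024). Estimation of multiple mean vectors in high dimension. arXiv:2403.15038.
- Bubeck, S., Devanur, N. R., Huang, Z. and Niazadeh, R. (2017). Multi-scale online learning and its applications to online auctions. arXiv:1705.09700.
- Catoni, O. (2004). *Statistical Learning Theory and Stochastic Optimization*. Springer.
- Chakraborty, A. and Maity, S. (2026). The statistical cost of adaptation in multi-source transfer learning. arXiv:2605.09471.
- Dai, D., Rigollet, P. and Zhang, T. (2012). Deviation optimal learning using greedy Q-aggregation. *Ann. Statist.* 40, 1878–1905.
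- Even-Dar, E., Kearns, M., Mansour, Y. and Wortman, J. (2008). Regret to the best vs. regret to the average. *Mach. Learn.* 72, 21–37.
- Freund, Y., Schapire, R. E., Singer, Y. and Warmuth, M. K. (1997). Using and combining predictors that specialize. *Proc. STOC*, 334–343.
- George, E. I. (1986). Minimax multiple shrinkage estimation. *Ann. Statist.* 14, 188–205.
- Green, E. J. and Strawderman, W. E. (1991). A James–Stein type estimator for combining unbiased and possibly biased estimators. *J. Amer. Statist. Assoc.* 86, 1001–1006.
- Jing, W., Chen, X., Duan, Y., Wang, K. and Zhang, Y. (2026). Tuning-free covariance-aware sequential shrinkage for multi-source estimation. arXiv:2606.30615.
- Juditsky, A., Rigollet, P. and Tsybakov, A. B. (2008). Learning by mirror averaging. *Ann. Statist.* 36, 2183–2206.
- Leiner, J., Duan, B., Wasserman, L. and Ramdas, A. (2025). Data fission: splitting a single data point. *J. Amer. Statist. Assoc.* 120.
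- Stein, C. (1956). Inadmissibility of the usual estimator for the mean of a multivariate normal distribution. *Proc. Third Berkeley Symp.* 1, 197–206.
- Wang, R. and Lin, X. (2026). Divide-and-shrink: an efficient and heterogeneity-agnostic approach for transfer estimation using summary statistics. arXiv:2606.08981.

# Supplementary Materials

Section A.1 derives the oracle inequality from four lemmas. Sections A.2 and A.3 treat safe transfer and the negative results. Section A.4 proves the lemmas. Throughout, $Q=I_p$ unless stated otherwise, $\theta=\theta_1$, and $(\mathcal F_t)$ is the filtration of $Y$.

## A Technical Proofs

### A.1 Proof of the Results for Sequential Aggregation

We use three elementary bounds:
$$\|V_J\|_2\le\sigma^2,\qquad \|V_J\|_2\le\tau_J\le2\sigma^2,\qquad \sum_{J\ne\{1\}}e^{-\ell_J}\le1 . \tag{6}$$
The first two follow from $V_J\preceq C_1$, $K_j\preceq C_j^{-1}$ and (1). For the third, put $a_k=\prod_{i=0}^{k-1}(1-i/m)$. Since $k!\ge(k/e)^k$,
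$$\binom{m-1}{k-1}\Big(\frac k{em}\Big)^k\le\frac km\,a_k=a_k-a_{k+1},$$
and the sum over $k$ telescopes.

**Lemma 1.** *Equation (3) has a unique solution adapted to $(\mathcal F_t)$. Each $S_J$ is the sum of a square-integrable martingale and the time integral of an integrable drift $A_J(t)$. Almost surely,*
$$S_{\{1\}}(1)\le2\delta,\qquad S_J(1)\le3|J|\log\frac{em}{|J|\delta}\quad(J\ne\{1\}).$$

For the next three lemmas, fix a pool $J$ and a time $t\in[t_0,1]$. Let $\xi_I=\sqrt t\,(f_I-\mathbb E\bar\theta_I)$. The family $(\xi_I)$ has the same law as $(\bar\theta_I-\mathbb E\bar\theta_I)$. Define
$$\eta_I=\xi_I-\xi_J,\qquad N_I=N_{IJ}=\mathbb E\|\eta_I\|^2,\qquad F_I=\|f_I-f_J\|^2,\qquad s_I=\operatorname{sgn}(\tau_J-\tau_I),$$
$$\chi_I=\langle\eta_I,\xi_J\rangle-\mathbb E\langle\eta_I,\xi_J\rangle,\qquad W_I=\|\eta_I\|^2+|\chi_I|,\qquad \Gamma=\|f-\theta\|^2-\|f_J-\theta\|^2,$$
and
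$$\mathcal L(x)=\|x-\theta\|^2-\|\bar\theta_J-\theta\|^2+\tfrac18\|x-\bar\theta_J\|^2 .$$

**Lemma 2.** *The drift satisfies*
$$8\tau_JA_J(t)\ge\Gamma+\sum_I\alpha_I\Big(\frac{F_I}4+\frac{s_IN_I}{40}+\lambda_I\Big)-\lambda_J-4\tau_J\sum_{j\in J}\|\Delta_j\|_{K_j}^2 .$$

**Lemma 3.** *The full-data combination satisfies*
$$\frac1t\,\mathbb E[\mathcal L(\widetilde\theta_t)\mid\mathcal F_t]\le\Gamma+\|b_J\|^2+\sum_I\alpha_I\Big\{\frac{F_I}8+18\epsilon(F_I+N_I+W_I)\Big\}.$$

**Lemma 4.** *Let*
$$D_I=18\epsilon(F_I+N_I+W_I)-\frac{F_I}8-\frac{s_IN_I}{40},\qquad \Xi=\max_I\,(D_I-2\tau_I\ell_I)_+ .$$
*Then $\mathbb E\exp\{\Xi/(10\sigma^2)\}\le16$.*

Theorems 1 and 2 both rest on the following consequence.

**Proposition 2.** *For $J\ne\{1\}$,*
$$\mathcal R(\widehat\theta_\delta)\le R_J+B_J+c_0h_J\,\mathbb E\log\frac{em}{|J|\delta}. \tag{7}$$
*Moreover, with $T=\operatorname{Tr}C_1$,*
$$\mathcal R(\widehat\theta_\delta)+\tfrac18\mathbb E\|\widehat\theta_\delta-X_1\|^2\le T+c_0\sigma^2(\mathbb E\delta^2)^{1/2}. \tag{8}$$

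*Proof.* Lemmas 2 and 3 give
$$\frac1t\mathbb E[\mathcal L(\widetilde\theta_t)\mid\mathcal F_t]\le8\tau_JA_J(t)+\lambda_J+B_J-\|b_J\|^2+\max_I(D_I-\lambda_I).$$
The function $\mathcal L$ is convex and depends on the data only through $X_1,\dots,X_m$. Also $\mathbb E\int_{t_0}^1A_J\,dt=\mathbb ES_J(1)$ by Lemma 1. Jensen's inequality therefore yields
$$\Lambda\,\mathbb E\mathcal L(\widehat\theta_\delta)\le8\tau_J\mathbb ES_J(1)+\epsilon\Big\{\mathbb E\lambda_J+B_J-\|b_J\|^2+\sup_t\mathbb E\max_I(D_I-\lambda_I)\Big\}. \tag{9}$$
We bound the right side by a nonnegative quantity and then use $\Lambda\ge\epsilon$ and $\mathcal R(\bar\theta_J)=R_J+\|b_J\|^2$.

Let $J\ne\{1\}$, and put $H=h_J\mathbb E\log\{em/(|J|\delta)\}\ge\sigma^2$. By Lemma 1, $8\tau_J\mathbb ES_J(1)\le24H$. By (1), $\mathbb E\lambda_J\le20H$. The maximum in (9) is at most $\Xi$, and $\mathbb E\Xi\le10\sigma^2\log16\le28H$ by Lemma 4. Since $24/\epsilon+48\le c_0$, (7) follows.

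Now let $J=\{1\}$. Then $\lambda_J=B_J=D_J=0$, $b_J=0$, and $8\tau_J\mathbb ES_J(1)\le32\sigma^2\mathbb E\delta$. For every $I\neq J$,
$$D_I-\lambda_I\le\Xi-20\sigma^2\log(1/\delta)\le20\sigma^2\,\delta\,e^{\Xi/(20\sigma^2)}.$$
By Cauchy–Schwarz and Lemma 4, the expected maximum is at most $80\sigma^2(\mathbb E\delta^2)^{1/2}$. Since $32/\epsilon+80\le c_0$, (8) follows. ∎

*Proof of Theorem 1.* Take $\delta=1$ in Proposition 2. For $J=\{1\}$, use (8) and $\sigma^2\le h_J$. ∎

*Proof of Corollary 1.* Here $Q$ is general. The eigenvalue bounds give
$$h_J\le2L^2/n,\qquad \|V_J\|_2\le L/(nk),\qquad R_J\ge p/(L^2nk).$$
Since $b_J$ is the precision-weighted mean of the $\Delta_j$,
$$\|b_J\|_{V_J^{-1}}^2\le\sum_{j\in J}\|\Delta_j\|_{C_j^{-1}}^2\le Lnk\,\bar\Delta_J^2 .$$
Together with $K_j\preceq C_j^{-1}$, this gives $B_J\le10L^3\bar\Delta_J^2$. Substitute these bounds into (4). ∎

### A.2 Proof of the Results for Safe Transfer

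*Proof of Theorem 2.* We use Stein's identity $\mathbb E\langle u,X_1-\theta\rangle=\mathbb E\operatorname{Tr}(C_1\nabla u)$, where $\nabla u$ is the Jacobian of $u$ in $X_1$.

If $T<3\sigma^2$, the identity gives
$$\mathcal R(\widehat\theta_{\rm safe})=T-(p-2)^2\,\mathbb E\|C_1^{-1}X_1\|^{-2}<T<3h_J,$$
which proves parts 1 and 2. For these two parts, assume from now on that $T\ge3\sigma^2$.

*Part 1.* For $j\ge2$, let $\rho_j=\mathbb E\|X_j-X_1\|^2=T_j+\|\Delta_j\|^2$. Put $\omega=(m-1)^{-1}\sum_{j\ge2}T/\rho_j\in(0,1]$.

We first bound the gain from $g$. Let $r_j=T_j+\|X_j-X_1\|^2$ and $u_j=(X_j-X_1)/r_j$. Then $\|u_j\|^2\le1/r_j$ and $\nabla u_j=-I_p/r_j+2u_ju_j^\top$. Hence
$$\mathbb E\langle u_j,X_1-\theta\rangle\le-(T-2\sigma^2)\,\mathbb Er_j^{-1}\le-\tfrac T3\,\mathbb Er_j^{-1}.$$
Use convexity of the squared norm, $\sigma^2\le T/3$, and $\mathbb Er_j^{-1}\ge1/\mathbb Er_j\ge1/(2\rho_j)$. This gives
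$$9\,\mathbb E\|g\|^2+2\,\mathbb E\langle g,X_1-\theta\rangle\le-\frac{\sigma^2}{27(m-1)}\sum_{j\ge2}T\,\mathbb Er_j^{-1}\le-\frac{\sigma^2\omega}{54}. \tag{10}$$

We next bound $\delta$. Write $\{Y_j(t_0)-Y_1(t_0)\}/t_0=\Delta_j+\zeta_j$ and $r_j'=T_j+\|\Delta_j+\zeta_j\|^2$. Then
$$\rho_j\le2r_j'\,(1+\|\zeta_j\|^2/T_j),\qquad (\mathbb E\|\zeta_j\|^4)^{1/2}\le\sqrt3\,T_j/t_0\le2T_j .$$
So the $L^2$ norm of $1/r_j'$ is at most $6/\rho_j$. Minkowski's inequality gives
$$c_0(\mathbb E\delta^2)^{1/2}\le3\omega/200 . \tag{11}$$

Finally, $2\langle g,\widehat\theta_\delta-X_1\rangle\le8\|g\|^2+\frac18\|\widehat\theta_\delta-X_1\|^2$. By (8), (10) and (11),
$$\begin{aligned}\mathcal R(\widehat\theta_{\rm safe})&\le\mathcal R(\widehat\theta_\delta)+\tfrac18\mathbb E\|\widehat\theta_\delta-X_1\|^2+9\,\mathbb E\|g\|^2+2\,\mathbb E\langle g,X_1-\theta\rangle\\&\le T+\Big(\frac3{200}-\frac1{54}\Big)\sigma^2\omega<T .\end{aligned}$$

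*Part 2.* Let $k=|J|\ge2$. In the definition of $\delta$, keep only the terms with $j\in J$ and apply the inequality between harmonic and arithmetic means. Since $\mathbb Er_j'\le3\rho_j$,
$$\mathbb E\frac1\delta\le\frac{400c_0(m-1)}{T(k-1)^2}\sum_{j\in J\setminus\{1\}}\mathbb Er_j'\le2400\,c_0\,\frac{m\kappa_J}k .$$
Jensen's inequality and (7) give the claimed bound for $\widehat\theta_\delta$.

By (8) and (11), $\mathcal R(\widehat\theta_\delta)\le2T$. Also $\|g\|\le\sigma^2/(18\sqrt T)$. By Cauchy–Schwarz, adding $g$ increases the risk by at most $\sigma^2\le h_J$.

*Part 3.* For $J=\{1\}$, use part 1. Otherwise the conditions of Corollary 1 give $\kappa_J\le c_L'(1+n\bar\Delta_J^2/p)$. Hence $h_J\log\kappa_J\le c_L''(1/n+\bar\Delta_J^2)$, and the proof of the corollary applies. ∎

### A.3 Proof of the Negative Results

*Proof of Proposition 1.* In this setting the working covariance of Jing et al. is $vI_p$. Their algorithm starts from $\widehat\theta=X_1$ and $v=1$. It visits every source once, in a data-dependent order, and updates
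$$\widehat\theta\leftarrow(1-a)\widehat\theta+aX_j,\qquad v\leftarrow(1-a)^2v+a^2,\qquad a=\min\Big\{\frac v{1+v},\frac{(p-1)v}{\|X_j-\widehat\theta\|^2}\Big\}.$$
So $\widehat\theta$ is a convex combination of $X_1$ and the visited sources, and $v$ is the sum of the squared weights. Let $x$ be the weight of $X_1$. It is nonincreasing, and $v\ge x^2$.

The Gram matrix of $\mu,X_1-\theta_1,\dots,X_m-\theta_m$, divided by $p$, converges in probability to $\operatorname{diag}(m,1,\dots,1)$. Uniformly over the weights and the unvisited sources $j$,
$$\|X_j-\widehat\theta\|^2/p=mx^2+1+v+o_{\mathbb P}(1),\qquad \|\widehat\theta\|^2/p=m(1-x)^2+v+o_{\mathbb P}(1).$$
While $x\ge1/2$, it follows that $a\ge1/(m+5)-o_{\mathbb P}(1)$. For $m\ge15$ we have $\{1-1/(m+5)\}^{m-1}\le e^{-0.7}<1/2$. So the final $x$ is at most $1/2$ with probability tending to one. The loss divided by $p$ is then at least $m/4-o_{\mathbb P}(1)$, which proves the claim. ∎

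*Proof of Theorem 3.* Split the coordinates into $r$ equal blocks with projectors $\Pi_1,\dots,\Pi_r$. Index the sources by $(b,u,i)\in[r]\times\{\pm1\}^d\times[s]$. Give source $(b,u,i)$ the covariance $\Pi_b+m(I_p-\Pi_b)$.

For $v=(v_1,\dots,v_r)\in(\{\pm1\}^d)^r$, let $J_v$ consist of the target and all sources $(b,v_b,i)$. These pools form $\mathcal J_0$, and
$$V_{J_v}^{-1}=\Big\{1+s+\frac{(r-1)s}m\Big\}I_p,\qquad K_{J_v}=\Big\{\frac{1+s}2+\frac{(r-1)s}{m+1}\Big\}I_p .$$
The last fraction is at most $1/2$, so the stated bounds on $R$ and $h$ hold. Since $m/k\le2^d$, we have $h\log(em/k)\le4rd$.

For the lower bound $R$, fix $v$ and set all means outside $J_v$ to zero. Then $\bar\theta_{J_v}\sim\mathcal N(\theta,V_{J_v})$ is sufficient for the unrestricted parameter $\theta$. The minimax risk of this Gaussian location problem is $R$.

For the lower bound $rd/13$, draw $v$ uniformly. Let block $b$ of $\theta$ be $v_b$ padded with zeros. Let source $(b,u,i)$ have the mean obtained from $\theta$ by replacing $v_b$ with $u$. Then $J_v$ is unbiased.

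Given $v$, all observed coordinates are independent, and each depends on at most one of the $rd$ signs. A sign in block $b$ is observed by the target with precision one. It is observed by the sources of other blocks with total precision less than one, and not at all by the sources of block $b$. Every rule therefore guesses it wrongly with probability at least $\mathbb P\{\mathcal N(0,1)>\sqrt2\}>1/13$. A coordinate of $\widehat\theta$ with the wrong sign has squared error at least one. Summing over the signs proves the bound. ∎

### A.4 Proofs of the Four Lemmas

*Proof of Lemma 1.* Let $\Phi(S)=\max_{w\ge0}\{\langle w,S\rangle-\Psi(w)\}$. The function $\Psi$ is strictly convex and superlinear, and its right derivative in $w_J$ at $w_J=0$ is $-\infty$. So the maximizer $w(S)$ is unique and positive. By the inverse function theorem it is smooth, with $\nabla\Phi=w$ and $\nabla^2\Phi=\{\nabla^2\Psi(w)\}^{-1}$.

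The coefficients of (3) are therefore locally Lipschitz in $S$. They depend on $S$ only through convex weights. Uniformly in $S$, the diffusion coefficients are $O(\|Y(t)\|)$ and the drifts are $O\{1+\|Y(t)\|^2+\log(1/\delta)\}$. This gives a unique nonexploding strong solution and the stated integrability. The laws of $Y$ under different means are equivalent, so the same functional of $Y$ solves (3) under all of them.

We show that $\Phi(S(t))$ is nonincreasing. Consider first the term $\sum_Jw_J\,dS_J$ in Itô's formula. Three cancellations occur.

- For $j\ge2$, the first inner product in (3) cancels because $\sum_{J\ni j}w_J(z_J-v_j)=0$.
- The remaining inner products sum to $\frac12\langle\sum_Jw_JK_Jz_J,\,dY_1-f\,dt\rangle$. This vanishes because $\sum_Jw_JK_Jz_J$ is a multiple of $\sum_J\alpha_J(f_J-f)=0$.
- The last term of (3) contributes a multiple of $\sum_{I,J}\alpha_I\alpha_J\varphi_{IJ}=0$.

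Hence
$$\sum_Jw_J\,dS_J=-\frac G8\,dt,\qquad G=\sum_Jw_J\sum_{j\in J}\|z_J-v_j\|_{K_j}^2+\sum_{j\ge2}q_j\|v_j\|_{K_j}^2 . \tag{12}$$

For the second-order term, suppose a vector $x$ has the form $x_J=y_J+\sum_{j\in J\setminus\{1\}}u_j$. Then
$$x^\top\nabla^2\Phi\,x=\sup_a\Big\{2\langle a,x\rangle-\sum_J\frac{a_J^2}{w_J}-\sum_{j\ge2}\frac{(\sum_{J\ni j}a_J)^2}{q_j}\Big\}\le\sum_Jw_Jy_J^2+\sum_{j\ge2}q_ju_j^2 . \tag{13}$$
The martingale part of $S_J$ is $M_J+\sum_{j\in J\setminus\{1\}}U_j$, where
$$dM_J=\tfrac12\sum_{j\in J}\langle z_J-v_j,C_j^{1/2}dZ_j\rangle_{K_j},\qquad dU_j=\tfrac12\langle v_j,C_1^{1/2}dZ_1\rangle_{K_j}.$$
Both $K_jC_jK_j$ and $K_jC_1K_j$ are at most $K_j$. So the quadratic variation rates of $M_J$ and $U_j$ are at most $\frac14\sum_{j\in J}\|z_J-v_j\|_{K_j}^2$ and $\frac14\|v_j\|_{K_j}^2$.

Apply (13) to each scalar Brownian coordinate and sum. The second-order term in Itô's formula is then at most $(G/8)\,dt$. With (12), this gives $\Phi(S(1))\le\Phi(0)$.

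The inequality $y\{1-\log(y/a)\}\le a$ and (6) imply $\Phi(0)\le\sum_J\pi_J+\delta\le1+2\delta$. Thus
$$\langle w,S(1)\rangle\le1+2\delta+\Psi(w)\qquad\text{for every }w\ge0 .$$
Mass one on $\{1\}$ has $\Psi=-1$, which gives the first bound. For $k=|J|\ge2$, mass $1/k$ on $J$ gives
$$S_J(1)\le3k+\log\frac1{k\pi_J}-1+(k-1)\Big(\log\frac m{k\delta}-1\Big)\le k+2\ell_J+k\log\frac1\delta .$$
Since $k\le\ell_J$, the second bound follows. ∎

*Proof of Lemma 2.* Fix $j\in J$. Write $z=z_J$, $v=v_j$ and $u=z-v$, and use the $K_j$ inner product. The drift of the expression in braces in (3) equals
$$\begin{aligned}&\langle z,\theta-f\rangle+\langle u,\Delta_j\rangle-\langle u,v\rangle-\tfrac14\|u\|^2-\tfrac14\|v\|^2\\&\qquad=\langle z,\theta-f\rangle-\tfrac12\|z\|^2-\|\Delta_j\|^2+\tfrac14\|v\|^2+\|\tfrac12u+\Delta_j\|^2 .\end{aligned}$$
Drop the last two terms and sum over $j\in J$. By (2),
$$\langle z_J,\theta-f\rangle_{K_J}=\frac{\langle f_J-f,\theta-f\rangle}{2\tau_J}=\frac{\Gamma+\|f_J-f\|^2}{4\tau_J},\qquad \|z_J\|_{K_J}^2\le\frac{\|f_J-f\|^2}{4\tau_J}.$$
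Therefore
$$8\tau_JA_J\ge\Gamma+\tfrac12\|f_J-f\|^2-4\tau_J\sum_{j\in J}\|\Delta_j\|_{K_j}^2+\sum_I\alpha_I\varphi_{IJ}.$$
Insert the definition of $\varphi_{IJ}$ and use $\sum_I\alpha_I\|f_I-f\|^2+\|f_J-f\|^2=\sum_I\alpha_IF_I$. ∎

*Proof of Lemma 3.* By independence of increments,
$$\bar\theta_I=\mathbb E\bar\theta_I+\sqrt t\,\xi_I+\sqrt{1-t}\,\xi_I',$$
where $(\xi_I')$ is a copy of $(\xi_I)$ independent of $\mathcal F_t$. Put $\mu_I=b_I-b_J$. Expanding both sides verifies
$$\mathbb E\big[\langle\bar\theta_I-\bar\theta_J,\bar\theta_J-\theta\rangle\mid\mathcal F_t\big]=t\langle f_I-f_J,f_J-\theta\rangle+(1-t)\{\langle\mu_I,b_J\rangle-\chi_I\}.$$
The conditional mean of $\bar\theta_I-\bar\theta_J$ is $t(f_I-f_J)+(1-t)\mu_I$. The weights are $\mathcal F_t$-measurable, so convexity gives
$$\mathbb E\big[\|\widetilde\theta_t-\bar\theta_J\|^2\mid\mathcal F_t\big]\le t\|f-f_J\|^2+(1-t)\sum_I\alpha_I(\|\mu_I\|^2+N_I).$$
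Now $\mathcal L(x)=2\langle x-\bar\theta_J,\bar\theta_J-\theta\rangle+\frac98\|x-\bar\theta_J\|^2$. Using $2\langle\mu_I,b_J\rangle\le\|\mu_I\|^2+\|b_J\|^2$, we obtain
$$\frac1t\mathbb E[\mathcal L(\widetilde\theta_t)\mid\mathcal F_t]\le\Gamma+\frac18\sum_I\alpha_IF_I+\frac{1-t}t\Big\{\|b_J\|^2+\sum_I\alpha_I\Big(\frac{17}8\|\mu_I\|^2+\frac98N_I+2|\chi_I|\Big)\Big\}.$$
Since $\mu_I=f_I-f_J-\eta_I/\sqrt t$, we have $\|\mu_I\|^2\le2F_I+4\|\eta_I\|^2$. The inner parenthesis is thus at most $9(F_I+N_I+W_I)$. Finally, $(1-t)/t\le2\epsilon\le1$. ∎

*Proof of Lemma 4.* We use the Gaussian chaos inequality (Bellec, 2018, Lemma 3.1). For a standard normal vector $\gamma$, any square matrix $H$ and $x>0$,
$$\mathbb P\big(\gamma^\top H\gamma-\operatorname{Tr}H>2\|H\|_{\rm F}\sqrt x+2\|H\|_2\,x\big)\le e^{-x}.$$
Let $u=H_1\gamma$ and $v=H_2\gamma$ have covariances of norm at most $\beta$. Taking $H=\pm H_1^\top H_2$ gives
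$$\mathbb P\big(|\langle u,v\rangle-\mathbb E\langle u,v\rangle|>\mathbb E\|u\|^2+3\beta x\big)\le2e^{-x}. \tag{14}$$

The union bound over $I$ must be taken at scale $\tau_I$, which may be far smaller than $\|V_J\|_2$. We therefore control the large eigendirections of $V_J$ once, for all $I$ together.

*Step 1: a common bound.* Let $\nu_1\ge\dots\ge\nu_p$ be the eigenvalues of $V_J$, and let $\sqrt{\nu_i}\,\gamma_i$ be the corresponding coordinates of $\xi_J$. Put
$$M=\max_{0\le l\le p}\sum_{i\le l}\nu_i(\gamma_i^2-2)\ \ge0 .$$
For $0\le y\le1/4$, we have $\mathbb Ee^{y(\gamma_i^2-2)}=e^{-2y}(1-2y)^{-1/2}\le1$. Since $\nu_1\le\sigma^2$, the maximal inequality for nonnegative supermartingales gives
$$\mathbb P(M>4\sigma^2x)\le e^{-x}. \tag{15}$$

*Step 2: a bound on $W_I$.* Let $\Pi$ project onto the eigenvectors of $V_J$ with eigenvalues above $4\tau_I$, and let $\Pi^\perp=I_p-\Pi$. Put $a=\|\Pi\xi_I\|^2$ and $b=\|\Pi\xi_J\|^2$. By (6), $\mathbb Ea\le\tau_I\operatorname{rank}\Pi\le\mathbb Eb/4$. Also $\sqrt{N_I}\ge\sqrt{\mathbb Eb}-\sqrt{\mathbb Ea}$. Hence
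$$\mathbb Eb\le4N_I,\qquad \mathbb Ea\le N_I,\qquad b\le8N_I+M .$$
Splitting $W_I$ along $\Pi$ and $\Pi^\perp$ and using Cauchy–Schwarz,
$$W_I\le3a+4b+2N_I+\|\Pi^\perp\eta_I\|^2+\big|\langle\Pi^\perp\eta_I,\Pi^\perp\xi_J\rangle-\mathbb E\langle\Pi^\perp\eta_I,\Pi^\perp\xi_J\rangle\big| .$$
The vectors $\Pi\xi_I$, $\Pi^\perp\eta_I$ and $\Pi^\perp\xi_J$ have covariances of norm at most $9\tau_I$. Apply (14) to $a$ and to the last two terms. With probability at least $1-6e^{-x}$,
$$W_I\le43N_I+4M+135\tau_Ix .$$
On this event,
$$D_I\le\Big(18\epsilon-\frac18\Big)F_I+\Big(792\epsilon-\frac{s_I}{40}\Big)N_I+\frac M{100}+\frac{\tau_Ix}{10}. \tag{16}$$

*Step 3: the term $N_I$.* If $\tau_I<\tau_J$, then $s_I=1$ and the first two terms in (16) are nonpositive.

Otherwise, $f_I-f_J$ is Gaussian with a covariance $\Sigma$ such that $\operatorname{Tr}\Sigma\ge N_I$ and $\|\Sigma\|_2\le4\tau_I/t\le8\tau_I$. Let $y=1/(16\tau_I)$. Whatever the mean of $f_I-f_J$,
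$$\mathbb Ee^{-yF_I}\le\det(I_p+2y\Sigma)^{-1/2}\le e^{-yN_I/2},$$
because $\log(1+u)\ge u/2$ on $[0,1]$. So $N_I\le2F_I+32\tau_Ix$ with probability at least $1-e^{-x}$. The coefficient of $N_I$ in (16) is at most $1/20$. The first two terms are then at most $1.6\,\tau_Ix$ in total.

In both cases,
$$\mathbb P\big(D_I>M/100+2\tau_Ix\big)\le7e^{-x}.$$

*Step 4: the union bound.* Replace $x$ by $x+\ell_I$ and sum over $I$. By (6), $\sum_Ie^{-\ell_I}\le2$ and $\tau_I\le2\sigma^2$. Together with (15), this gives $\mathbb P(\Xi>5\sigma^2x)\le15e^{-x}$ for all $x>0$. Hence
$$\mathbb Ee^{\Xi/(10\sigma^2)}\le1+\int_0^\infty\tfrac12e^{x/2}\cdot15e^{-x}\,dx=16 .\qquad∎$$
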